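# The Complexity of Uniform Strategies on a Fixed Arena

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformity properties constrain a strategy through a temporal formula and a rational relation between plays. We ask which arenas make their synthesis hard, and we answer for every finite arena without dead ends, taking the relation and the formula as input. The fully-uniform strategy problem is PSPACE-complete if the arena has countably many infinite plays, and TOWER-complete otherwise. The strictly-uniform strategy problem is elementary, TOWER-complete, $\Sigma^0_1$-complete, $\Sigma^1_1$-complete or $\Sigma^1_2$-complete. Two cardinals decide between these cases: the number of strategies with countably many outcomes, and the number with uncountably many. For synchronous relations we obtain a different classification, with more decidable arenas.

## 1 Introduction

A strategy in a game on a graph selects a subtree of the tree of plays. Classical winning conditions inspect the branches of this subtree one by one. Requirements about information, such as acting on observations only or keeping a secret, compare different branches.

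Maubert, Pinchinat and Bozzelli [MPB13, MP12] express such requirements in LTL extended with a modality $\mathsf R$, which quantifies over the plays related to the current one by a rational relation. A strategy is *fully-uniform* if it satisfies the formula with $\mathsf R$ ranging over the whole arena, and *strictly-uniform* if $\mathsf R$ ranges over its own outcomes. They show that the existence of a fully-uniform strategy is decidable and non-elementary, and they leave the strict case open.

Later work restricts the relation or the formula. For a branching-time version of the logic, the strict problem is undecidable for synchronous relations and 2EXPTIME-complete for recognizable ones [MP13, BMP15]. The same two semantics occur in epistemic synthesis. Under hierarchical information, the strict reading is undecidable in general and decidable for positive formulas [MW05], while the full reading is decidable [MM18].

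The third ingredient, the arena, does not seem to have been examined. Yet it is the system under design, and it stays the same while requirements change. The known lower bounds build arenas of their own, so they do not say whether a given system is hard.

We classify all finite arenas without dead ends, for deterministic strategies with unrestricted memory.

- For full uniformity there are only two levels, PSPACE and TOWER (Theorem 1). On arenas with countably many plays, polynomial space suffices at every nesting depth of $\mathsf R$.
- For strict uniformity there are five levels up to elementary reductions, from elementary to $\Sigma^1_2$-complete. One finds the level of an arena by counting its strategies (Theorem 4).
- For strict uniformity with synchronous relations there are three levels up to computable reductions: decidable, $\Sigma^1_1$-complete and $\Sigma^1_2$-complete (Theorem 10).

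The lower bounds of Theorems 1 and 4 hold for one fixed relation per arena, however the positions are labelled.

Several ingredients have precedents. Modal logic over rational graphs is decidable [BG08] and non-elementary [To10]. Flatness is known to simplify LTL model checking [KF11, DDS15]. Our counting argument is an elementary relative of Niwiński's theorem that a countable regular tree language contains only regular trees [Niw91]. Other borrowed ideas are credited where they are used.

Sections 2 and 3 give the definitions, and Section 4 illustrates them. Sections 5 and 6 treat the two problems, and Section 7 lists what remains open.

## 2 Preliminaries

An *arena* is a finite graph $\mathcal G=(V,E,v_0,\ell)$, where $V=V_1\uplus V_2$ is shared between two players who move in turn, and $\ell$ labels positions with atomic propositions. We assume that every position is reachable from $v_0$ and has a successor.

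*Plays* are finite or infinite words over $V$ that start with $v_0$ and follow the edges. A *path from $v$* is a word $z$ such that $vz$ follows the edges. It is a *cycle at $v$* if it is nonempty and ends in $v$. *Components* are strongly connected components, and a move is *internal* if it stays in its component.

A *tree* is a nonempty prefix-closed set $t$ of finite plays without maximal elements, and $[t]$ is its set of infinite branches. We identify a strategy of Player 1 with the tree of plays that conform to it. Thus a *strategy* is a tree that keeps exactly one move after each of its plays ending in $V_1$, and all moves after those ending in $V_2$. Its *outcomes* are its branches.

Two finite plays are *independent* if neither is a prefix of the other and their longest common prefix ends in $V_2$. A set of plays is *compatible* if any two members are independent or prefix-comparable. Every compatible set is contained in a strategy: follow the set where it prescribes a move, and play arbitrarily elsewhere.

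A relation on words is *rational* if a finite transducer accepts it. It is *synchronous* if it is accepted by an automaton reading both words at the same speed, with the shorter one padded. Rational relations are closed under union, inverse, composition and restriction to regular sets.

Hardness refers to polynomial-time reductions for PSPACE, elementary reductions for TOWER [Sch16], and computable many-one reductions for the higher classes.

## 3 Uniform strategies on a fixed arena

The formulas of [MPB13] are

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi\mid\mathsf R\varphi .$$

Given a relation $\leadsto$ between finite plays, they are evaluated at an index $i$ of a branch $\pi$ of a tree $t$. The LTL connectives have their usual meaning, and

$$t,\pi,i\models\mathsf R\varphi\quad\text{iff}\quad t,\pi',j\models\varphi\text{ for all }\pi'\in[t]\text{ and }j\text{ with }\pi[0,i]\leadsto\pi'[0,j].$$

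Within $t$, the truth of $\mathsf R\varphi$ depends only on the finite play $\pi[0,i]$. We write $\Diamond$ for $\neg\mathsf R\neg$, and $\mathsf F,\mathsf G$ for "eventually" and "always".

A strategy $t$ is *strictly-uniform*, written $t\models\varphi$, if $t,\pi,0\models\varphi$ for all $\pi\in[t]$. It is *fully-uniform* if $\mathit{Plays},\pi,0\models\varphi$ for all $\pi\in[t]$, where $\mathit{Plays}$ is the tree of all finite plays.

**Definition 1.** The problem $\mathrm{Full}(\mathcal G)$, respectively $\mathrm{Strict}(\mathcal G)$, takes a transducer $T$ for $\leadsto$ and a formula $\varphi$. It asks whether $\mathcal G$ has a fully-uniform, respectively strictly-uniform, strategy. The problem $\mathrm{Strict}_{\rm syn}(\mathcal G)$ is the latter one with $\leadsto$ given by a synchronous automaton.

The algorithm of [MPB13, MP12] places the fully-uniform problem in TOWER, even with the arena as input. It also decides $t\models\varphi$ when the strategy $t$ is a regular language. Indeed, let $\mathcal G_t$ be the product of $\mathcal G$ with a trim deterministic automaton for $t$. Its plays correspond to those of $t$, and its only strategy is fully-uniform iff $t\models\varphi$.

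**Definition 2.** A *choice position* is a position of $V_1$ with at least two successors. A position is *active* if a choice position is reachable from it in zero or more moves. A finite play is active if its last position is. A strategy is

- *thick* if it has uncountably many outcomes, and *thin* otherwise;
- *wide* if the number of its active plays of length $n$ is unbounded in $n$.

**Definition 3.** A *fork* is a position with two internal moves. It is an *$i$-fork* if it belongs to $V_i$. An arena without forks is *flat*.

At a fork there are two cycles $x,y$ with different first positions. Replacing them with $xy$ and $yx$, we always take them of equal length. They generate uncountably many infinite plays. In a flat arena, every infinite play ends up turning around one cycle. Hence an arena is flat iff it has countably many infinite plays.

## 4 Concrete examples

Say that a player *waits* if in each round she either stays or passes to the next phase, and that she *talks* if she chooses a bit in every round forever. After the last phase, the play loops without choices. Theorems 1, 4 and 10 give the following picture, where class names denote completeness.

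| Arena | Full | Strict | Strict, synchronous |
|---|---|---|---|
| Player 2 waits | PSPACE | PSPACE | decidable |
| Player 1 waits | PSPACE | elementary | decidable |
| Player 2 talks | TOWER | TOWER | decidable |
| Player 1 waits, then Player 2 talks | TOWER | $\Sigma^0_1$ | decidable |
| Player 2 waits, then Player 1 picks one bit | PSPACE | $\Sigma^1_1$ | decidable |
| Player 2 waits, then Player 1 waits | PSPACE | $\Sigma^1_1$ | $\Sigma^1_1$ |
| Player 2 decides once which player talks | TOWER | $\Sigma^1_2$ | decidable |
| Both players talk in turn | TOWER | $\Sigma^1_2$ | $\Sigma^1_2$ |

## 5 Synthesizing fully-uniform strategies

**Theorem 1.** *If $\mathcal G$ has countably many infinite plays, then $\mathrm{Full}(\mathcal G)$ is PSPACE-complete, and the upper bound holds even with such an arena as part of the input. Otherwise $\mathrm{Full}(\mathcal G)$ is TOWER-complete. Both lower bounds hold for a fixed relation depending only on $\mathcal G$.*

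### 5.1 The upper bound for flat arenas

Let $\mathcal G$ be flat. If $v$ lies on a cycle, all cycles at $v$ are powers of a single one, $c_v$. Let $\equiv_{s,p}$ be the least equivalence on finite plays such that

$$u\,c_v^{\,s}\,z\equiv_{s,p}u\,c_v^{\,s+p}\,z\qquad\text{whenever $u$ ends in $v$.}$$

Equivalent plays end in the same position and stay equivalent when extended by the same path. A union of classes is called *$(s,p)$-periodic*. It remains periodic if $s$ is increased or $p$ is replaced with a multiple.

We assume that each transition of $T$ reads at most one letter. Let $M$ be the number of states of $T$ multiplied by $|V|+1$.

**Lemma 2.** *If $L$ is $(s,p)$-periodic, then its preimage under $\leadsto$ is $(s',p')$-periodic, where $p'=p\cdot M!$ and $s'=M^2(1+p|V|)(s+p')$.*

**Proof.** Take an accepting run with input $u\,c_v^{\,n}z$, where $n\ge s'$, and with output in $L$. It suffices to find such runs for the exponents $n+p'$ and $n-p'$.

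At each boundary of a copy of $c_v$, record the state and the last letter written, if any. Among $M+1$ consecutive records, two coincide. The run therefore contains $\lfloor n/M\rfloor$ non-overlapping loops. Each reads $c_v^{\,j}$ with $1\le j\le M$, and writes either nothing or a cycle $c_w^{\,l}$ with $l\ge1$.

The *type* of a loop consists of $j$ and, if it writes something, of $w$ and $l\bmod p$. There are at most $M(1+p|V|)$ types, so some $s+p'$ loops share a type. Choose $p'/j$ of them, and either delete them all or execute each twice. The input exponent changes by $p'$.

If these loops write nothing, the output is unchanged. Otherwise, flatness puts the outputs of all $s+p'$ loops inside one factor $c_w^{\,N}$. Since $p$ divides $p'/j$, the exponent $N$ changes by a multiple of $p$. It stays at least $s$, because at least $s$ loops are untouched. So the output remains in $L$. ∎

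The *label* of a finite play consists of its last position and the subformulas $\mathsf R\psi$ of $\varphi$ that hold there. We claim that labels are invariant under some $\equiv_{s,p}$, where $s$ and $p$ have polynomially many bits.

Suppose that the $\mathsf R$-subformulas of $\psi$ have $(s,p)$-periodic truth sets. Since LTL looks only at the future, the set of finite plays at whose end $\psi$ fails on some continuation is also $(s,p)$-periodic. Its preimage is the truth set of $\neg\mathsf R\psi$. Starting from $(0,1)$ and applying Lemma 2 at most $|\varphi|$ times, we obtain

$$p\le (M!)^{|\varphi|},\qquad s\le p\,\big(2M^2(1+p|V|)\big)^{|\varphi|},$$

which proves the claim.

We store a play as its list of non-internal moves, together with the number of steps in each component, in binary. A play is *short* if it makes fewer than $s+p$ full turns in each component. While reading a play, we can maintain an equivalent short play by deleting $p$ turns whenever $s+p$ have been made. The algorithm consists of two mutually recursive procedures.

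*Solving a game.* Given a short play $\rho_0$, a subformula $\psi$ and any allocation of positions to the players, we decide whether Player 1 can force $\psi$ to hold at the last index of $\rho_0$.

We use the stuttering property of LTL (see [KS05, DDS15]): a formula of temporal depth less than $k$ does not distinguish $\alpha\beta^k\gamma$ from $\alpha\beta^{k+1}\gamma$. Put $k=|\varphi|+1$ and $S=s+pk$. If $u$ extends $\rho_0$ and $n\ge S$, then for every infinite continuation $z$, the label sequences along $u\,c_v^{\,n}z$ and $u\,c_v^{\,n+p}z$ have these two forms. So the games remaining after $u\,c_v^{\,n}$ and $u\,c_v^{\,n+p}$ are identical.

We compute the winner after an extension $\rho$ of $\rho_0$ by recursion on components. If $\rho$ ends outside all cycles, we inspect the successors. If it ends in a position $v$ on a cycle, we follow that cycle for $S+p$ turns. We look for the first play whose owner has a non-internal move to a play she wins.

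- If there is one, that player wins, since every earlier exit loses for the player who takes it.
- If there is none, there is none in later turns either. Every exit then loses, and the winner is determined by the truth of $\psi$ on $\rho\,c_v^{\,\omega}$.

In the second case, the label sequence is ultimately periodic, with exponential prefix and period. We evaluate $\psi$ on it by recursion on subformulas, using binary indices and computing labels on demand.

*Computing labels.* To evaluate $\mathsf R\psi$ at $\rho$, we enumerate the short plays $\rho'$. For each, we test whether some output of $T$ on $\rho$ shortens to $\rho'$. This takes polynomial space, by guessing the run and applying Savitch's theorem. For each $\rho'$ that passes, we check that Player 1 wins the game for $(\rho',\psi)$ in which Player 2 owns all positions.

The recursion has polynomial depth, and each call stores polynomially many bits. The answer is the winner of the game for $(v_0,\varphi)$. This proves the PSPACE upper bound.

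### 5.2 Modal logic inside an arena

We have only one modality and possibly no useful labels. We recover several modalities by letting the meaning of $\mathsf R$ depend on how many $\bigcirc$ steps precede it.

Let $S_1,\dots,S_r$ be rational relations on some $\Sigma^*$. *Modal formulas* are

$$\theta::=\top\mid\mathsf X\mid\neg\theta\mid\theta\wedge\theta\mid\langle S_i\rangle\theta ,$$

with $[S_i]=\neg\langle S_i\rangle\neg$. A *model* is a pair $(D,X)$ with $D\subseteq\Sigma^*$ and $X\subseteq\mathbb N$. Formulas are evaluated at words of $D$, modalities range over $D$, and the atom $\mathsf X$ holds at $w$ iff $|w|\in X$. A regular language $K$, used as a formula, stands for $\langle\mathrm{Id}_K\rangle\top$, where $\mathrm{Id}_K$ is the identity on $K$.

Let $m=2r+5$. A *naming* is a rational partial function $\nu$ from finite plays to $\Sigma^*$. The plays in its domain are *names*. We require that names have length at least $m$, and that a name properly extending another is at least $m$ longer. A *probe* is a rational relation $P$ between $0^*$ and finite plays. A tree $t$ determines the model

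$$D_t=\nu(t),\qquad X_t=\{n\mid P\text{ relates }0^n\text{ to some play of }t\}.$$

Define a rational relation $\leadsto$ as follows. The play $v_0$ is related to every name. For every name $\rho$ and play $\rho z$:

- if $|z|\le1$, then $\rho z\leadsto v_0$;
- if $|z|=2i+1$ with $1\le i\le r$, then $\rho z\leadsto\rho'$ for all names $\rho'$ with $\nu(\rho)\,S_i\,\nu(\rho')$;
- if $|z|=2r+3$, then $\rho z\leadsto\rho'$ for all $\rho'$ with $0^{|\nu(\rho)|}\,P\,\rho'$.

There are no other pairs. Let $\theta\mapsto\theta^*$ commute with the Boolean connectives, and put

$$(\langle S_i\rangle\theta)^*=\bigcirc^{2i+1}\Diamond\theta^*,\qquad \mathsf X^*=\bigcirc^{2r+3}\Diamond\top,\qquad \mathit{name}=\Diamond\top\wedge\bigcirc\Diamond\top .$$

**Lemma 3.** *On every branch of every tree $t$:*

1. *the formula $\mathit{name}$ holds exactly at names;*
2. *at a name $\rho$, the formula $\theta^*$ holds iff $\theta$ holds at $\nu(\rho)$ in $(D_t,X_t)$;*
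3. *at $v_0$, the formula $\Diamond\theta^*$ holds iff $\theta$ holds somewhere in $(D_t,X_t)$.*

**Proof.** A play has at most one decomposition $\rho z$ with $\rho$ a name and $|z|<m$. Apart from $v_0$, only plays with $|z|\in\{0,1,3,5,\dots,2r+3\}$ can have $\leadsto$-successors. Two consecutive prefixes of a branch therefore both have successors in $t$ exactly when the first is a name. This proves (1). Uniqueness of the decomposition gives (2) by induction on $\theta$, and (3) follows. ∎

We always include the relation $\mathrm{All}=\Sigma^*\times\Sigma^*$ and the relations $\mathrm{App}_a:w\mapsto wa$. Put

$$\Phi_\theta=\Diamond\Big(\{\varepsilon\}\wedge[\mathrm{All}]\bigwedge_{a\in\Sigma}\langle\mathrm{App}_a\rangle\top\wedge\theta\Big)^{*}.$$

By Lemma 3, $\Phi_\theta$ holds at $v_0$ iff $D_t=\Sigma^*$ and $\theta$ holds at $\varepsilon$. We use two namings, and the probe is empty unless specified.

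- The *unary naming* has $\Sigma=\{0\}$ and maps all plays of length $m(n+1)$ to $0^n$, which we identify with $n$. Here $D_t=\mathbb N$ for every tree $t$.
- A *fork naming* works for any $\Sigma$. Take a fork with cycles $x,y$, and a regular prefix-free set $B$ of plays ending in it. Choose distinct words $h(a)\in\{x,y\}^*$, for $a\in\Sigma$, of a common length at least $m$. Put $\nu(b\,x^m h(w))=w$ for $b\in B$. Here $D_t=\Sigma^*$ whenever $t\supseteq b\{x,y\}^*$ for some $b\in B$.

### 5.3 The lower bounds

*PSPACE, on every arena.* Use the unary naming. Let $\mathrm{Bit}$ relate $n$ to $2n$ and $2n+1$, and let $\mathrm{Half}$ map $n$ to $\lfloor n/2\rfloor$. In a prenex quantified Boolean formula with $k$ variables, replace $\exists$ with $\langle\mathrm{Bit}\rangle$, replace $\forall$ with $[\mathrm{Bit}]$, and replace the $i$-th variable with $\langle\mathrm{Half}\rangle^{k-i}\mathrm{Odd}$. The resulting formula $\theta$ holds at $0$ iff the Boolean formula is true.

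*TOWER, on every arena with a fork.* Use a fork naming with $\Sigma=\{0,1,\#\}$ and $B$ a singleton. Nonemptiness of star-free expressions over $\{0,1\}$ is TOWER-complete [Sto74, Sch16]. Translate an expression $e$ into a modal formula $\theta_e$ that defines its language among binary words. Atomic expressions are regular tests, and Boolean operations are unchanged. For concatenation, put

$$\theta_{ee'}=\langle\mathrm{Split}\rangle\big(\langle\mathrm{Left}\rangle\theta_e\wedge\langle\mathrm{Right}\rangle\theta_{e'}\big).$$

Here $\mathrm{Split}$ inserts one $\#$, while $\mathrm{Left}$ and $\mathrm{Right}$ keep the parts before and after it. Take $\theta=\langle\mathrm{All}\rangle(\{0,1\}^*\wedge\theta_e)$.

In both cases $D_{\mathit{Plays}}=\Sigma^*$, so a fully-uniform strategy for $\Phi_\theta$ exists iff $\theta$ holds at $\varepsilon$. The relations do not depend on the instance. This completes the proof of Theorem 1. ∎

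## 6 Synthesizing strictly-uniform strategies

**Theorem 4.** *For every arena $\mathcal G$, the complexity of $\mathrm{Strict}(\mathcal G)$ is as follows. Each lower bound holds for a fixed relation depending only on $\mathcal G$.*

| Case | Thick strategies | Thin strategies | $\mathrm{Strict}(\mathcal G)$ |
|---|---|---|---|
| 1a | none | finitely many | PSPACE-complete |
| 1b | none | $\aleph_0$ | PSPACE-hard, in 2EXPSPACE |
| 2 | finitely many, at least one | at most $\aleph_0$ | TOWER-complete |
| 3 | $\aleph_0$ | at most $\aleph_0$ | $\Sigma^0_1$-complete |
| 4 | at most $\aleph_0$ | uncountably many | $\Sigma^1_1$-complete |
| 5 | uncountably many | any number | $\Sigma^1_2$-complete |

### 6.1 Counting strategies

**Definition 4.** A *comb* is a position of $V_2$ that has an internal move and a different move to an active position. A *generator* is a 1-fork or a comb. A *departure* is a play whose last move is a non-internal move from a choice position.

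In particular, every active 2-fork is a comb.

**Lemma 5.**

1. *If a strategy visits no 2-fork, then each outcome consists of a finite play followed by its unique continuation by internal moves within the strategy. In particular, the strategy is thin.*
2. *A strategy that visits an inactive 2-fork is thick.*
3. *Suppose that no generator is reachable from $v$. Then there is a constant $K$ such that every strategy of the arena started at $v$ has at most $K$ departures. Each such strategy is determined by its departures and is regular.*

**Proof.** For (1), each play of the strategy has at most one internal move in the strategy, and every infinite play eventually makes only internal moves. For (2), a strategy contains all extensions of its inactive plays.

For (3), we bound departures by induction on components. An inactive position contributes none. If $v$ lies on no cycle, apply the induction hypothesis to its successors. If $v$ is active and lies on a cycle, its component has no fork, and every move of Player 2 out of it leads to an inactive position. The strategy follows a single path in the component, which Player 1 leaves at most once. The induction hypothesis applies after that move.

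Now let $\Delta$ be the set of departures of a strategy. Since there is no 1-fork, the strategy is the set $t_\Delta$ of plays satisfying the following regular condition. For every prefix $\rho w$ with $w\in V$ and $\rho$ ending in a choice position, either $\rho w\in\Delta$, or the move is internal and $\Delta$ contains no one-step extension of $\rho$. ∎

**Lemma 6.** *Let $u$ be a play ending in a generator. There is a probe with the following property. For every $X\subseteq\mathbb N$, there is a compatible set $U_X$ of extensions of $u$ such that $X_t=X$ for every strategy $t\supseteq U_X$.*

**Proof.** At a 1-fork with cycles $x,y$, relate $0^n$ to all plays in $u\{x,y\}^nx$. Let $U_X$ consist of the plays $uz_0\cdots z_n$, where $z_i=x$ if $i\in X$ and $z_i=y$ otherwise.

At a comb, take a cycle $c$ and a nonempty path $\lambda$ to a choice position, with different first positions. Let $w_0,w_1$ be distinct successors of that choice position. Relate $0^n$ to $uc^n\lambda w_1$. Let $U_X$ contain $uc^n\lambda w_1$ for $n\in X$, and $uc^n\lambda w_0$ for $n\notin X$. ∎

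Thus $\mathcal G$ has uncountably many strategies iff it has a generator.

**Lemma 7.** *Exactly one of the following holds.*

1. *There are independent plays $b$ and $u$ ending in a 2-fork and a generator respectively, and there are uncountably many thick strategies.*
2. *All 2-forks are inactive, and all thick strategies are regular.*

**Proof.** If such plays exist, the sets $U_X\cup b\{x,y\}^*$ are compatible and yield uncountably many thick strategies.

Suppose that they do not exist. If a play $\rho$ ended in an active 2-fork, then $\rho x$ and $\rho y$ would be such a pair. So all 2-forks are inactive.

By Lemma 5(1), a thick strategy contains a play $b$ ending in a 2-fork. The strategy consists of the prefixes of $b$, all extensions of $b$, and finitely many *side subtrees*, which start where Player 2 deviates from $b$. No generator is reachable after such a deviation, so the side subtrees are regular by Lemma 5(3). ∎

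### 6.2 The upper bounds

*Case 5.* Guess the strategy and, for each subformula $\mathsf R\psi$, its truth set of finite plays. Relative to these sets, the truth of $\psi$ on a given branch is arithmetical. Correctness of the guess at one finite play is then a $\Pi^1_1$ or a $\Sigma^1_1$ condition, according to the guessed value. Both classes are closed under number quantification. Satisfaction of $\varphi$ on all outcomes is $\Pi^1_1$. Hence the problem is in $\Sigma^1_2$.

*Case 3.* There is no generator, so all strategies are regular. Enumerate the finite automata that accept a strategy, and test each one as in Section 3.

*Case 4.* By Lemma 7, the same enumeration covers the thick strategies. By Lemma 5, the thin strategies are exactly those that visit no 2-fork, which is an arithmetical condition. For such a strategy $t$, Lemma 5(1) replaces quantification over outcomes with quantification over the finite plays whose internal continuation in $t$ is infinite. So $t\models\varphi$ is an arithmetical property of $t$, effectively in the input. The existence of such a $t$ is $\Sigma^1_1$.

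*Case 1a.* For each of the finitely many strategies $t$, the arena $\mathcal G_t$ has countably many infinite plays. Apply Theorem 1.

*Cases 1b and 2.* The finitely many thick strategies are regular and can be tested in TOWER. We reduce the existence of a thin solution, in polynomial time, to Presburger arithmetic, which is in 2EXPSPACE [FR79].

Let $Z$ be the set of finite plays that avoid all components containing a fork. As there is no generator, all forks are inactive 2-forks. So a strategy is thin iff it is contained in $Z$.

A play of $Z$ is determined by how often it uses each edge, and we represent it by this vector. For a rational relation restricted to $Z$, the corresponding pairs of vectors form the Parikh image of an automaton of polynomial size. A Presburger formula for such an image is computable in polynomial time [SSMH04].

This gives formulas for $\leadsto$, the prefix order, one-step extension and the last position. It also gives a formula for "$\rho'$ is a prefix of $\rho^\infty$", where $\rho\in Z$ ends on a cycle and $\rho^\infty$ follows that cycle forever. Every infinite play with all its prefixes in $Z$ has this form.

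Now quantify existentially over a set $\Delta$ of at most $K$ plays of $Z$, where $K$ is the constant of Lemma 5. Membership in $t_\Delta\cap Z$ is first-order definable from the relations above, and so is the assertion that this set is a strategy. Representing outcomes as $\rho^\infty$ and indices as prefixes, the semantic clauses turn $\varphi$ into a first-order formula of polynomial size.

### 6.3 The lower bounds

*Cases 1a, 1b and 2.* Use the reductions of Section 5.3. The unary naming works in every strategy. In Case 2, some play $b$ ends in a 2-fork, and some strategy contains $b\{x,y\}^*$. The fork naming with $B=\{b\}$ works in that strategy.

*Case 4.* The argument is in the spirit of Halpern's lower bound for Presburger arithmetic with a unary predicate [Hal91]. The following problem is $\Sigma^1_1$-complete [Har85]: given tile types $1,\dots,k$ with horizontal and vertical constraints, is there a tiling of $\mathbb N^2$ in which tile $1$ occurs infinitely often in the first row?

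Use the unary naming and the probe of Lemma 6, so that $X_t$ ranges over all subsets of $\mathbb N$. The relations are $\le$ and the maps sending $n$ to $n+1$, $2n$ and $3n$. For $0\le j\le k$, the set

$$X_j=\{n\mid 2^j(2n+1)\in X\}$$

is modally definable, and these sets can be chosen independently. Let $\theta$ say that for every $n\ge1$:

- exactly one of $X_1,\dots,X_k$ contains $n$, and this defines the tile of $n$;
- the tiles of $n$ and $2n$ match horizontally, and those of $n$ and $3n$ match vertically;
- $n\in X_0$ iff $2n\in X_0$, and $2n+1\notin X_0$;
- some $n'\ge n$ belongs to $X_0\cap X_1$.

Positive members of $X_0$ are then powers of 2. So the tiles of the numbers $2^i3^j$ solve the tiling problem. Conversely, given a solution, assign the tile of $(i,j)$ to every $2^i3^jq$ with $q$ coprime to 6, and let $X_0$ be the set of powers of 2. Thus $\Phi_\theta$ has a strictly-uniform strategy iff the tiling exists.

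For the two remaining cases, we use the strategy as a ruler for comparing lengths. Say that $X$ *separates up to $N$* if for all $i<j\le N$ there is $c\ge0$ such that exactly one of $i+c$ and $j+c$ is in $X$. Two kinds of sets will be useful.

- A finite set with maximum at least $N$ separates up to $N$: take $c=\max X-i$.
- A set that is not ultimately periodic separates up to every $N$.

The next lemma shows that a good ruler lets us verify computations, and that no ruler lets us accept a false one.

**Lemma 8.** *For every recursively enumerable language $L$, there is a modal formula $\theta_L$, over rational relations on a larger alphabet $\Sigma$, such that in models $(\Sigma^*,X)$:*

1. *for every $X$, the formula $\theta_L$ holds only at words of $L$;*
2. *for each $w\in L$ there is $N$ such that $\theta_L$ holds at $w$ whenever $X$ separates up to $N$.*

**Proof.** We start from the classical description of computations by an equality of two images (compare [ER80]). Take a deterministic Turing machine for $L$. Its initial configuration $\mathrm{start}(w)$ and successor configuration $\mathrm{next}(C)$ are rational functions, where we let $\mathrm{next}$ fix halting configurations.

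Let $\dagger$ and $\dashv$ be fresh letters. Let $\mathrm{Run}$ relate an input word $w$ to all words $w\dagger C_0\dagger\cdots\dagger C_k$ in which the $C_i$ are configurations and $C_k$ is accepting. On such words, define the rational functions

$$g_0=C_0\dagger\cdots\dagger C_k\dashv,\qquad g_1=\mathrm{start}(w)\dagger\mathrm{next}(C_0)\dagger\cdots\dagger\mathrm{next}(C_{k-1})\dashv .$$

Then $w\in L$ iff $g_0=g_1$ at some $\mathrm{Run}$-successor of $w$.

A transducer $\mathrm{Diff}$ simulates $g_0$ and $g_1$ in parallel on its input. It guesses an index $i$ in the first image and an index $j$ in the second, and checks that they carry different letters. It writes a $0$ for each letter before the first index, and a $1$ for each letter before the second. Its output thus has $i$ zeros and $j$ ones.

Let $\mathrm{Pad}$ append any word of $(01)^*$, and let $\mathrm{Keep}_a$ erase all letters other than $a$. Put

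$$\theta_L=\langle\mathrm{Run}\rangle[\mathrm{Diff}]\langle\mathrm{Pad}\rangle\,\neg\big(\langle\mathrm{Keep}_0\rangle\mathsf X\leftrightarrow\langle\mathrm{Keep}_1\rangle\mathsf X\big).$$

If $g_0\ne g_1$, the end marker ensures that they differ at a common index. Then $\mathrm{Diff}$ has an output with $i=j$, and the final test fails for every padding and every $X$. If $g_0=g_1$, every output has $i\ne j$, and separation up to $|g_0|$ supplies a successful padding. ∎

*Case 3.* Infinitely many strategies visit the same 2-fork $f$, which is inactive. Use the fork naming in which $B$ is the set of plays ending at their first visit to $f$. Each of these strategies has $D_t=\Sigma^*$.

Let the probe relate $0^n$ to all departures of length $n$. By Lemma 5(3), every $X_t$ is finite, and strategies are determined by their departures. So $\max X_t$ is unbounded over the strategies that visit $f$.

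Take a $\Sigma^0_1$-complete language $L\subseteq1^*$, and let $\theta=\langle\mathrm{App}_1\rangle^e\theta_L$. By Lemma 8, the formula $\Phi_\theta$ has a strictly-uniform strategy iff $1^e\in L$.

*Case 5.* Fix a $\Sigma^1_2$-complete set $A\subseteq\mathbb N$. We identify subsets of $\mathbb N$ with bit sequences, and write $Y|n$ for the prefix of length $n$. Kleene's normal form gives a decidable predicate $Q_0$ with

$$e\in A\iff\exists Y\in\{0,1\}^\omega\ \forall f\in\mathbb N^{\mathbb N}\ \exists n\ Q_0(e,Y|n,f|n).$$

For bit strings $y,z$ of equal length, read the even-indexed bits of $y$ as a prefix of $Y$, and read $z$ as a prefix of $0^{f(0)}10^{f(1)}1\cdots$. Let $Q(e,y,z)$ hold if $z$ does not end in $1$, or if $Q_0(e,Y|n,f|n)$ holds for some $n$ for which both prefixes are available. Then $Q$ is decidable, and

$$e\in A\iff\exists X\ \forall Z\in\{0,1\}^\omega:\ Q(e,X|n,Z|n)\text{ for all but finitely many }n.\tag{$*$}$$

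Since $Q$ ignores the odd-indexed bits of $X$, a witness can be chosen that is not ultimately periodic.

Take $b,u$ from Lemma 7(1). Use the fork naming with $B=\{b\}$ and the probe of Lemma 6 at $u$. Write $y\otimes z$ for the letter-by-letter interleaving of $y$ and $z$, and put

$$L=\{(y\otimes z)\#1^e\mid Q(e,y,z)\}.$$

Let $\mathrm{Guess}$ relate $z$ to all words $(y\otimes z)\#$. Let $\mathrm{Pos}_a$ relate such a word to $0^i$ whenever $y_i=a$. Define

$$\chi_e=\{0,1\}^*\to\langle\mathrm{Guess}\rangle\big([\mathrm{Pos}_1]\mathsf X\wedge[\mathrm{Pos}_0]\neg\mathsf X\wedge\langle\mathrm{App}_1\rangle^e\theta_L\big).$$

The two boxes force $y$ to be a prefix of $X$. By Lemma 8, at a binary word $z$ of length $n$, the formula $\chi_e$ implies $Q(e,X|n,z)$. The converse holds when $X$ is not ultimately periodic. At non-binary words, $\chi_e$ is true. Finally, let

$$\varphi_e=\Phi_\top\wedge\mathsf F\mathsf G(\mathit{name}\to\chi_e^*).$$

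If $t\models\Phi_\top$, the outcomes of $t$ that meet infinitely many names are exactly the plays $b\,x^mh(Z)$ with $Z\in\Sigma^\omega$. Hence $t\models\varphi_e$ implies that $X_t$ is a witness in $(*)$. Conversely, let $X$ be a witness that is not ultimately periodic. The set consisting of $U_X$ and all names is compatible, and any strategy containing it satisfies $\varphi_e$.

In every case, only the formula depends on the instance. This completes the proof of Theorem 4. ∎

**Corollary 9.** *The problem $\mathrm{Strict}(\mathcal G)$ is decidable iff $\mathcal G$ has countably many strategies, of which only finitely many are thick.*

### 6.4 Synchronous relations

The reductions above use relations, such as $n\mapsto2n$, whose two tapes advance at different speeds. Without such relations, the boundary of decidability moves.

**Theorem 10.** *The problem $\mathrm{Strict}_{\rm syn}(\mathcal G)$ is decidable if no strategy is wide. It is $\Sigma^1_2$-complete if some strategy is both wide and thick. In the remaining case it is $\Sigma^1_1$-complete.*

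A *double comb* is a comb whose second move leads to a position from which an active position on a cycle is reachable. Every active 2-fork is a double comb.

**Lemma 11.**

1. *If no double comb is reachable from $v$, there is $W$ such that every strategy from $v$ has at most $W$ active plays of each length.*
2. *Let $u$ end in a double comb. There are cycles $c,d$ and paths $\lambda,\mu$ such that the plays $\rho_{i,j}=u\,c^i\lambda\,d^j\mu$ are pairwise prefix-incomparable and have the following property. For every $F:\mathbb N\to\mathbb N$, there is a compatible set $U_F$ of extensions of $u$ such that every strategy containing $U_F$ contains $\rho_{i,j}$ iff $j=F(i)$. For $F(i)=i$, these strategies are wide. All this remains true if $c,d$ are replaced with positive powers.*

**Proof.** For (1), argue by induction on components, as in Lemma 5. An active component has no 2-fork, so a strategy entering it follows a single path in it, which Player 1 leaves at most once. If the component contains a cycle, then after an exit by Player 2, active plays cannot repeat a position. Each such exit contributes at most $|V|^{|V|}$ active plays of each length, for at most $|V|$ consecutive lengths. The total at any one length is therefore bounded.

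For (2), take a cycle $c$ at the comb and a path $\lambda$, with a different first position, into an active component $C$ that contains a cycle.

Suppose first that $C$ contains a choice position. Let $\lambda$ end there, let $d$ be a cycle there, and let $\mu$ be a successor other than the first position of $d$. Take $U_F=\{\rho_{i,F(i)}\mid i\in\mathbb N\}$.

Otherwise, a path from $C$ to a choice position leaves $C$ at a position with two successors, which must belong to $V_2$. Let $\lambda$ end there, and let $d$ be a cycle there. Let $\mu$ leave $C$, reach the choice position and make one more move. The set $U_F$ contains the plays $\rho_{i,F(i)}$ and, for $j\ne F(i)$, the play $\rho_{i,j}$ with its last move changed.

In both cases the plays $uc^i\lambda d^j$ with $j\le F(i)$ are active and belong to the strategy. For $F(i)=i$, the strategy is therefore wide. ∎

**Lemma 12.** *Given $W$, a synchronous relation and $\varphi$, it is decidable whether some strategy with at most $W$ active plays of each length satisfies $\varphi$.*

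**Proof.** Call a play *essential* if all its proper prefixes are active. A play belongs to a strategy iff its longest essential prefix does. The strategies in question have boundedly many essential plays of each length.

Encode such a strategy by an infinite word whose $n$-th letter lists its essential plays of length $n$. Each is described by its last position and the index of its parent in the previous letter. The alphabet is finite, and the valid codes form an $\omega$-regular language. An automaton reading a code and a play in parallel checks membership by following the indices.

Codes, finite plays and infinite plays can all be represented by tuples of subsets of $\mathbb N$. Membership and $\leadsto$ are then definable in the monadic second-order logic of $(\mathbb N,<)$. The semantic clauses translate our question into a sentence of this logic, which is decidable by Büchi's theorem. ∎

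**Proof of Theorem 10.** *Upper bounds.* If no strategy is wide, Lemma 11(2) excludes double combs. Lemmas 11(1) and 12 then give decidability.

Suppose that no thick strategy is wide. Then all 2-forks are inactive, since an active one yields a thick and wide strategy. The existence of a thin solution is $\Sigma^1_1$, as in Section 6.2. The existence of a thick solution is covered by running Lemma 12 for every $W$, which is a $\Sigma^0_1$ search. The general $\Sigma^1_2$ bound was proved in Section 6.2.

*$\Sigma^1_1$-hardness.* If some strategy is wide, there is a double comb. In Lemma 11(2), take $|c|=|d|$, and lengthen $u$ by turns around $c$ so that $|u|\ge m$. Let $\rho_{i,j}$ name the word $\alpha^i\beta^{j+1}$, which we write $(i,j)$. Use the empty probe.

The $n$-th letter of a named word is represented within bounded distance of index $n|c|$ in its name. Hence $\leadsto$ is synchronous whenever the relations $S_i$ are.

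The relations between $(i,j)$ and $(i',j')$ given by $i'=i+1$, by $i'\ge i$, and by $i'=i\wedge j'\ne j$ are synchronous. So are translations by fixed vectors. Tests for a fixed value or residue of a coordinate are regular. A modal formula can therefore say that $D_t$ is the graph of a total function $F$. It can also express conditions $F(i)=k$ and $F(i+k)=F(i)+\delta$ for constants $k,\delta$, and quantify over later arguments.

Read $F(3n),F(3n+1),F(3n+2)$ as the state and counters of the $n$-th configuration of a nondeterministic two-counter machine. A modal formula $\theta$ can then say that $F$ is an infinite run from the initial configuration that visits the initial state infinitely often. The existence of such a run is $\Sigma^1_1$-hard [AH94]. By Lemmas 3 and 11(2), it is equivalent to the existence of a strictly-uniform strategy for $\Diamond\theta^*$.

*$\Sigma^1_2$-hardness.* Suppose that some strategy is thick and wide. Then there are independent plays $b,u$ ending in a 2-fork and a double comb respectively. If some 2-fork is active, this follows as in Lemma 7. Otherwise, decompose the strategy as in that lemma. One of its side subtrees is wide, so Lemma 11(1) provides the double comb.

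Combine the names $\rho_{i,j}$ with a fork naming at $b$ for an alphabet $\Gamma\supseteq\{0,1\}$ not containing $\alpha,\beta$. Passing to powers, we give $c$, $d$ and all $h(a)$ the same length, so synchronous relations $S_i$ again yield a synchronous $\leadsto$. Let $\theta$ say that

- all words of $\Gamma^*$ are named;
- the named pairs form the graph of a total function $F$;
- $F(0)=0$ and $F(2n+2)=F(2n)+2$ for all $n$.

Put $H(i)=i+F(i)$. Since $H(2n)=4n$, doubling is definable in $(\mathbb N,<,H)$. So is $X=\{n\mid F(2n+1)>0\}$, and this set can be arbitrary.

We now use the coding of Elgot and Rabin [ER66]. The map $2^k(2n+1)\mapsto n$ is definable in weak monadic second-order logic, and all its fibres are infinite. Applying it to a finite set $\{a_1<b_1<a_2<b_2<\cdots\}$ encodes an arbitrary finite binary relation. With quantification over finite relations, one defines addition, multiplication and the binary coding of finite sets, and hence every decidable predicate. We thus obtain, effectively from $e$, a weak monadic formula for $Q(e,X|n,z)$, where $z$ is given by its length $n$ and its set of ones.

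This formula translates into a modal one. Choose $\Gamma$ large enough to encode assignments, with one track per variable. A quantifier becomes a modality for the synchronous relation that changes one track, allowing changes of padding. Atoms for order and membership become regular tests. The atom $H(i)=j$ becomes $\langle S\rangle\top$, where the synchronous relation $S$ sends the assignment to the pair $(i,j-i)$, provided $j\ge i$.

We obtain a modal formula $\chi_e$ that expresses $Q(e,X|n,z)$ at binary words $z$ of length $n$, and is true at all other words. An outcome meets at most one name $\rho_{i,j}$. By $(*)$, and as in Case 5,

$$\Diamond\theta^*\wedge\mathsf F\mathsf G(\mathit{name}\to\chi_e^*)$$

has a strictly-uniform strategy iff $e\in A$. ∎

## 7 Discussion

Theorem 4 is exact up to elementary reductions, but Case 1b leaves a gap between PSPACE and 2EXPSPACE. We do not know whether all arenas in that case have the same complexity. The number of cycles that a play can traverse may matter, since it controls how many integers the Presburger translation handles at once.

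Our lower bounds use formulas of unbounded $\mathsf R$-depth and relations that are not equivalences. The upper bounds remain valid under either restriction, but some arenas may become easier. It would be interesting to know which fixed arenas realize the whole depth hierarchy of [MPB13], and how the classification changes for equivalences, where $\mathsf R$ reads as knowledge.
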